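# Divergence of the reduced differential transform for the Swift–Hohenberg equation with nonconstant trigonometric polynomial data

Claude

*Autonomous unpublished manuscript*

**Key words:** reduced differential transform method, Swift–Hohenberg equation, semilinear evolution equation, divergent series, Gevrey order.

**AMS Mathematics Subject Classification:** 35C10, 35K58, 35A20, 65M99.

**Abstract.** The reduced differential transform method approximates a solution by partial sums of its Taylor series $\sum U_h(x)t^h$ in time. For the Swift–Hohenberg equation with dispersion and a nonzero nonlinear term, we prove that this series diverges for every nonconstant trigonometric polynomial initial function, almost every $x$ and every $t\ne0$. More generally, let $u_t=P(D)u+f(u)$, where $P(D)$ is an elliptic constant-coefficient operator of order $m\ge2$ in any dimension and $f$ is a polynomial of degree at least two. For all such data, the upper limit of $\log|U_h(x)|/(h\log h)$ equals $m-1$ almost everywhere. No sign or genericity condition is imposed. If the equation is parabolic, it follows that a smooth periodic solution which is not spatially constant has infinitely many nonzero Fourier coefficients at every positive time.

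## 1 Introduction

Swift and Hohenberg [13] proposed their equation to describe the onset of convection, and it has since become a standard model of pattern formation. With a dispersive term it reads
$$u_t+2u_{xx}-\sigma u_{xxx}+u_{xxxx}=\alpha u+\beta u^2-\gamma u^3 .\tag{1.1}$$
Rouhparvar [12] studied (1.1) under the conditions
$$u=u_{xx}=0\ \text{ at } x=0,l,\qquad u(x,0)=u_0(x),\tag{1.2}$$
taking $u_0(x)=\frac1{10}\sin(\pi x/l)$ in the computations. One of the two schemes used there is the reduced differential transform method (RDTM) of Keskin and Oturanç [4]. It computes the Taylor coefficients $U_h(x)$ of $u$ at $t=0$ and adds terms to $\hat u_M=\sum_{h\le M}U_ht^h$ until the residual is small. Small residuals are reported in [12] for $M=3,4$. We ask how far these approximations can be improved by increasing $M$.

For the linear heat equation, Kovalevskaya's classical example shows that analytic data can give a divergent series in $t$; see the survey [6]. For semilinear heat equations with polynomial nonlinearity, Łysik and Michalik [7] proved the bound $|U_h|\le C^{h+1}h!$ for analytic data and gave examples of divergence. Remy [11] proved such a bound for inhomogeneous equations with a power nonlinearity and variable coefficients, and gave an example in which the power of $h!$ cannot be lowered.

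These examples leave open what happens for an arbitrary trigonometric polynomial. For such data the series converges if either the nonlinearity or the spatial derivatives are removed, so only their interaction can cause divergence. Moreover, the terms contributing to $U_h$ in general have different signs or phases, and a lower bound must exclude cancellation between them.

We prove that cancellation never lowers the order of growth. If $(\beta,\gamma)\ne(0,0)$ and $u_0$ is any nonconstant trigonometric polynomial, then
$$\limsup_{h\to\infty}\frac{\log|U_h(x)|}{h\log h}=3\quad\text{for almost every }x .$$
This is a special case of Theorem 3.1, which covers all elliptic constant-coefficient operators of order at least two and all polynomial nonlinearities of degree at least two. To our knowledge, a lower bound valid for all such data is new even for $u_t=u_{xx}+u-u^3$.

Several ideas in the proof come from elsewhere. The short-time behaviour of periodic solutions far out in the complex domain was studied by asymptotic and numerical methods in [2], and for $u_t=u_{xx}+u^2$ in [1]. Our variable $\tau$ and the reduced equation (3.8) are algebraic versions of that scaling. Expansion about a movable singularity is familiar from [14], and the logarithmic shift in (3.6) is a strained coordinate in the sense of Lighthill [5]. Reading a recurrence in both directions is in the spirit of Ramis's index theorems [10].

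## 2 Methods

This section describes the RDTM and two tools for estimating its coefficients.

### 2.1 The RDTM

Let $x\in\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n$ and $D=-\mathrm i\nabla_x$. Other periods reduce to this case by a linear change of $x$. Consider the problem
$$u_t=P(D)u+f(u),\qquad u(x,0)=u_0(x),\tag{2.1}$$
where $P$ and $f(u)=\sum_{i=0}^df_iu^i$ are complex polynomials of degrees $m\ge2$ and $d\ge2$. We call $P$ *elliptic* if its principal part satisfies $P_m(k)\ne0$ for all $k\in\mathbb R^n\setminus\{0\}$. For $n=1$ this always holds.

**Definition 1.** The *reduced differential transform* of (2.1) is the sequence defined by $U_0=u_0$ and
$$(h+1)U_{h+1}=P(D)U_h+\Big\langle f\Big(\sum_jU_jt^j\Big)\Big\rangle_h ,\tag{2.2}$$
where $\langle\cdot\rangle_h$ denotes the $h$-th coefficient of a power series.

For (1.1) this is recurrence (3.4) of [12], with the last factor of the cubic term read as $U_{h-r-s}$.

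We use the Wiener algebra $W$, with norm $\|g\|=\sum_k|\widehat g(k)|$. Thus $\|g_1g_2\|\le\|g_1\|\|g_2\|$, with equality if one factor is a single exponential. The letter $C$ denotes constants independent of the running indices. A nonnegative sequence $(y_J)$ is called *negligible* if $y_J^{1/J}\to0$.

### 2.2 Majorant norms

Fix $0<\delta\le1$. Write $\partial=-d/ds$ and $(a)_h=a(a+1)\cdots(a+h-1)$.

**Definition 2.** For a $W$-valued function $g$ holomorphic near $s=\delta$, and for $a>0$ and $0\le H\le\infty$, put
$$[g]_{a,H}=\sup_{0\le h\le H}\frac{\delta^{a+h}\|\partial^hg(\delta)\|}{(a)_h},\qquad [g]_a=[g]_{a,\infty}.$$
For real $a$, let $\mathcal E_a$ be the set of finite linear combinations, with coefficients in $W$, of $s^{-a}$ and of the functions $s^{-a'}\log^is$ with $a'<a$ and $i=0,1,2,\dots$

These norms obey the following rules.

- **(M1)** $[g]_{a',H}\le\delta^{a'-a}[g]_{a,H}$ for $a'\ge a$.
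- **(M2)** $[g_1g_2]_{a+a',H}\le[g_1]_{a,H}[g_2]_{a',H}$.
- **(M3)** $[\partial^ig]_{a+i,H-i}\le(a)_i[g]_{a,H}$ for $i\le H$.
- **(M4)** $[g]_{a,H}\le[g]_{a,i-1}+[\partial^ig]_{a+i,H-i}/(a)_i$ for $1\le i\le H$.
- **(M5)** $[sg]_{a,H}\le2\delta[g]_{a,H}$ for $a\ge1$.
- **(M6)** $[s^{-a}]_a=1$. If $g\in\mathcal E_a$, $a>0$, and $g^*$ is the coefficient of $s^{-a}$ in $g$, then $\|g^*\|\le[g]_a<\infty$.

Rules (M1), (M3) and (M4) follow from the definition and $(a)_{h+i}=(a)_i(a+i)_h$. Rules (M2) and (M5) follow from the Leibniz formula. In (M6), finiteness holds because the Taylor coefficients of $(1-t)^{-a'}\log^i(1-t)$ are $O(h^{a'-1}\log^ih)$, while $(a)_h/h!\sim h^{a-1}/\Gamma(a)$. The lower bound follows by letting $s\downarrow0$ in $\|g(s)\|\le[g]_as^{-a}$, which is valid for $0<s\le\delta$.

### 2.3 Recurrence inequalities

Fix an integer $\kappa\ge1$ and a number $\nu>0$, and put $\theta=2^{\nu/4}$. For a nonnegative sequence $y=(y_J)_{J\ge0}$ let
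$$S_J(y)=\sum_{\substack{J_1+\dots+J_d\le J\\ 0\le J_1,\dots,J_d<J}}\Big(\frac{J_1!\cdots J_d!}{J!}\Big)^{\nu}y_{J_1}\cdots y_{J_d},\qquad Q_J(y)=S_J(y)+S_{J-\kappa}(y).$$
Quantities with a negative index are zero.

**Lemma 2.1.** *Let $y_J\le K\rho^J$ for all $J$, and let $\omega_J>0$ satisfy $\omega_{J+1}\ge(\rho/\theta)\omega_J$. Then*
$$Q_J(y)\le CJ^{-\nu/2}\,\omega_J\max_{j<J}\frac{y_j}{\omega_j}\qquad(J>\kappa),$$
*where $C$ depends only on $K,\rho,d,\kappa,\nu$.*

*Proof.* Denote the maximum by $Z$. At the cost of a factor $d$, we consider only the terms of $S_J$ in which $J_1$ is the largest index. Put $i=J-J_1\ge1$ and $j=J-(J_1+\dots+J_d)$.

The number $J!/(J_1!\cdots J_d!)$ is at least $J$. Since $\binom{a+a'}{a'}\ge2^{a'}$ for $a\ge a'$, it is also at least $j!\,2^{i-j}$. We use the geometric mean of these two bounds, together with $y_{J_1}\le Z\omega_J(\theta/\rho)^i$. The term is then at most
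$$K^{d-1}Z\,\omega_J\,J^{-\nu/2}\,\theta^{-i}\,(\theta^2/\rho)^j\,j!^{-\nu/2}.$$
The product of the last two factors is bounded in $j$, and there are at most $(i+1)^{d-1}$ terms for each $i$. Summation gives the estimate for $S_J$. It also gives the estimate for $S_{J-\kappa}$, because $\omega_{J-\kappa}\le(\theta/\rho)^\kappa\omega_J$. □

**Lemma 2.2.** *Let $A\ge1$, and let $y_J\le A^\kappa y_{J-\kappa}+CQ_J(y)+C$ for all large $J$. Then $\limsup y_J^{1/J}\le A$.*

*Proof.* After enlarging $C$, the inequality holds for all $J\ge1$. Put $Z_M=\sum_{J=1}^My_Jt^J$, where $0<t\le1/2$. The factorial weights in $S_J$ are at most one. In each term of $S_J$, either the indices add up to less than $J$ or at least two of them are positive. Hence $Z_{M-1}\le1$ implies
$$Z_M\le C'(t+Z_{M-1}^2),$$
with $C'\ge1$ independent of $M$ and $t$. For $t=(2C')^{-2}$, induction gives $Z_M\le(2C')^{-1}$. Thus $\rho_*=\limsup y_J^{1/J}$ is finite.

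Suppose that $\rho_*>A$. Choose $\rho\in(\rho_*,\theta\rho_*)$, and then $\rho_1$ with $\max(A,\rho/\theta)<\rho_1<\rho_*$. Lemma 2.1 with $\omega_J=\rho_1^J$ gives
$$y_J\rho_1^{-J}\le\big((A/\rho_1)^\kappa+o(1)\big)\max_{j<J}y_j\rho_1^{-j}+C .$$
So $y_J\rho_1^{-J}$ is bounded, which contradicts $\rho_1<\rho_*$. □

**Lemma 2.3.** *Let $0<\rho_1=\rho/\theta\le\rho_2<1/A$. Suppose that $y_J\le K\rho^J$ for all $J$, that $\sup_Jy_J\rho_2^{-J}<\infty$, and that*
$$y_{J-\kappa}\le A^\kappa y_J+KQ_J(y)+K\rho_1^J\qquad(J\ge J_0).$$
*Then $y_J\le K'\rho_1^J$ for all $J$, where $K'$ depends only on $A,K,J_0,\rho,\rho_2,d,\kappa,\nu$.*

*Proof.* For $\chi>0$ put $\omega_J=\rho_1^J+\chi\rho_2^J$ and $Z=\sup_J y_J/\omega_J<\infty$. Since $\omega_J\le\rho_2^\kappa\omega_{J-\kappa}$, Lemma 2.1 gives, for large $J$,
$$y_{J-\kappa}/\omega_{J-\kappa}\le\rho_2^\kappa\big(A^\kappa+CJ^{-\nu/2}\big)Z+K\rho_2^\kappa .$$
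There are $J_1$ and $c<1$, depending only on the listed constants, such that for $J\ge J_1$ this inequality holds and the coefficient of $Z$ is at most $c$. Therefore
$$Z\le\max\Big\{K\theta^{J_1},\ \frac{K\rho_2^\kappa}{1-c}\Big\}.$$
It remains to let $\chi\to0$. □

## 3 The Swift–Hohenberg equation and other semilinear equations

Equation (1.1) has the form (2.1), with $P(k)=\alpha+2k^2-\mathrm i\sigma k^3-k^4$ and $f(u)=\beta u^2-\gamma u^3$. We treat the general case.

**Theorem 3.1.** *Let $P$ be an elliptic polynomial of degree $m\ge2$, let $f$ be a polynomial of degree $d\ge2$, and let $u_0$ be a nonconstant trigonometric polynomial on $\mathbb T^n$. All coefficients may be complex. Then the sequence (2.2) satisfies $\|U_h\|\le C^{h+1}h!^{m-1}$ and*
$$\limsup_{h\to\infty}\frac{\log\|U_h\|}{h\log h}=m-1 .\tag{3.1}$$
*For almost every $x$, (3.1) also holds with $|U_h(x)|$ in place of $\|U_h\|$. For these $x$, the series $\sum U_h(x)t^h$ diverges at every $t\neq0$.*

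The main assertion is the lower bound, which we prove by contradiction. We regroup the series according to the distance of a frequency from the highest one (Subsection 3.2). If $U_h$ grew too slowly, the new coefficients would be abnormally small on compact subsets of a disc (Subsection 3.3). At one boundary point of this disc their most singular parts obey a recurrence without cancellation, and so they are large (Subsection 3.4). Finally, we show that smallness inside the disc propagates to that point (Subsection 3.5).

### 3.1 The upper bound

This is the usual majorant argument, as in [7, 11]. Let $R$ be the largest length of a frequency of $u_0$. By induction, the frequencies of $U_h$ have length at most $R(1+(d-1)h)$. Hence $\|P(D)U_h\|\le C(h+1)^m\|U_h\|$. By (2.2), the numbers $\|U_h\|/h!^{m-1}$ are majorized by the Taylor coefficients of the solution of
$$Z(t)=\|u_0\|+t\Big(CZ(t)+\sum_i|f_i|Z(t)^i\Big).$$
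This solution is holomorphic near $t=0$ by the implicit function theorem, and the upper bound follows.

### 3.2 Expansion with respect to the highest harmonic

Put $\mu=1/(d-1)$, so that $d\mu=\mu+1$. After multiplying $u$ by a nonzero constant, we may assume that $f_d=\mu$.

Choose $\xi\in\mathbb Z^n$ so that $k\mapsto\xi\cdot k$ is injective on the set consisting of $0$ and the frequencies of $u_0$. After changing the sign of $\xi$ if necessary, its maximum on this set is a positive integer $N$, attained at a single frequency $k_0$. Put
$$z=\widehat{u_0}(k_0)e^{\mathrm ik_0\cdot x},\qquad\kappa=(d-1)N,\qquad\nu=\frac{m-1}{\kappa}.$$

For $J\ge0$, let $\mathcal R_J$ be the span of the exponentials $e^{\mathrm ik\cdot x}$ with $\xi\cdot k=-J$ and $|k|\le2RJ$. We say that its elements have *degree* $J$. Then
$$\mathcal R_0=\mathbb C,\qquad\mathcal R_J\mathcal R_{J'}\subset\mathcal R_{J+J'},\qquad z^{-1}\in\mathcal R_N,\qquad z^{1-d}\in\mathcal R_\kappa .$$
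Each $D_j$ acts on $\mathcal R_J$ with norm at most $2RJ$. The function $u_0/z-1$ is a finite sum of terms of positive degree.

The formal substitution $u=z\,w(\tau,x)$, $\tau=tz^{d-1}$, turns (2.1) into
$$w_\tau=F(w)+z^{1-d}P\big(D+k_0(1+(d-1)\tau\partial_\tau)\big)w,\qquad w|_{\tau=0}=u_0/z,\tag{3.2}$$
where $F(w)=\sum_if_iz^{i-d}w^i$. The coefficient of $\tau^h$ in $w$ is $z^{-1-(d-1)h}U_h$. By (3.2) and induction, it is a finite sum $\sum_{J\ge0}w_{h,J}$ with $w_{h,J}\in\mathcal R_J$. Put $w_J(\tau)=\sum_hw_{h,J}\tau^h$.

Comparing degrees in (3.2) gives $w_0=(1-\tau)^{-\mu}$ and
$$w_J'=\frac{\mu+1}{1-\tau}\,w_J+T_J\qquad(J\ge1),\tag{3.3}$$
where $T_J$ involves only $w_0,\dots,w_{J-1}$ and their derivatives. These are linear ordinary differential equations, so every $w_J$ is holomorphic for $|\tau|<1$.

**Lemma 3.1.** *There is a constant $C$ such that, for all $J\ge0$ and $0<r<1$,*
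$$\sum_h\|w_{h,J}\|r^h\le C^{J+1}J!^\nu(1-r)^{-\mu-mJ}.$$

*Proof.* Use Definition 2 with $s=1-\tau$ and $\delta=1$. Put $y_J=[w_J]_{\mu+mJ}/J!^\nu$, so that $y_0=1$. Suppose that $y_0,\dots,y_{J-1}$ are finite, and let $a=\mu+mJ$.

The term $T_J$ has two kinds of summands. The first are constant multiples of $z^{1-d}\tau^iD^\eta\partial^iw_{J-\kappa}$ with $|\eta|+i\le m$. The second are the products coming from $F$, in which all indices are less than $J$. By (M1)–(M3) and (M5),
$$[T_J]_{a+1}\le CJ^m(J-\kappa)!^\nu y_{J-\kappa}+CJ!^\nu S_J(y),$$
where the first term is absent if $J<\kappa$. For finite $H\ge1$, (M4) and (3.3) give
$$[w_J]_{a,H}\le\|w_J(0)\|+\frac{\mu+1}{a}[w_J]_{a,H}+\frac1a[T_J]_{a+1}.$$
Since $a\ge\mu+2$, we can absorb the middle term and let $H\to\infty$. As $\nu\kappa=m-1$, we obtain $y_J\le Cy_{J-\kappa}+CS_J(y)+C$. Lemma 2.2 gives $y_J\le C^{J+1}$, which implies the assertion. □

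### 3.3 A consequence of slow growth

**Lemma 3.2.** *Suppose that $\|U_h\|\le Ch!^q$ for all $h$, where $0<q<m-1$. Then for each $0<r<1$ the sequence*
$$y_J(r)=J!^{-\nu}\sum_h\|w_{h,J}\|r^h$$
*is negligible.*

*Proof.* Fix $\lambda>1$ with $\lambda q<m-1$. We have $\|w_{h,J}\|\le C^{h+1}h!^q$, so
$$e_J:=J!^{-\nu}\sum_{h\le\lambda J/\kappa}\|w_{h,J}\|\le C^{J+1}J!^{\lambda q/\kappa-\nu}$$
is negligible. Let $r\le1/2$ and write $y_J=y_J(r)$. Lemma 3.1 at radius $1/2$ gives
$$y_J\le e_J+C_1^{J+1}(2r)^{\lambda J/\kappa},\tag{3.4}$$
with $C_1$ independent of $r$.

The coefficient of $\tau^h$ in degree $J$ of (3.2) reads
$$(h+1)w_{h+1,J}=F_{h,J}+z^{1-d}P\big(D+k_0(1+(d-1)h)\big)w_{h,J-\kappa},$$
where $F_{h,J}$ is the corresponding coefficient of $F(w)$. Let $h>\lambda(J-\kappa)/\kappa$. If $k$ is a frequency of degree $J-\kappa$, then $k'=k+k_0(1+(d-1)h)$ satisfies
$$\xi\cdot k'=N+\kappa h-(J-\kappa)\ge(1-\lambda^{-1})\kappa h .$$
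For large $J$, ellipticity therefore gives $|P(k')|\ge ch^m$ with $c>0$. Consequently,
$$\|w_{h,J-\kappa}\|\le CJ^{1-m}\big(\|w_{h+1,J}\|+\|F_{h,J}\|\big).$$
Since $1\le y_0^{d-1}\le2$, we also have
$$J!^{-\nu}\sum_h\|F_{h,J}\|r^h\le2(\mu+1)y_J+CS_J(y).$$
We sum over $h$ and use $J!^\nu\le J^{m-1}(J-\kappa)!^\nu$. For large $J$ this gives
$$y_{J-\kappa}\le e_{J-\kappa}+\frac{C_2}{r}\,y_J+CS_J(y),\tag{3.5}$$
with $C_2$ independent of $r$.

Put $A=(C_2/r)^{1/\kappa}$. Because $\lambda>1$, we can fix $r$ so small that $C_1(2r)^{\lambda/\kappa}<1/A$. By (3.4), $\rho_*=\limsup y_J^{1/J}<1/A$. If $\rho_*>0$, choose $\rho$ with $\rho_*<\rho<\min(1/A,\theta\rho_*)$ and apply Lemma 2.3 to (3.5) with $\rho_2=\rho$. This gives $\rho_*\le\rho/\theta<\rho_*$, which is impossible. So $y_J(r)$ is negligible for this $r$, and hence for all smaller radii.

If $r<r'<r''<1$, Hölder's inequality gives $y_J(r')\le y_J(r)^{c}\,y_J(r'')^{1-c}$, with $c\in(0,1)$ independent of $J$. By Lemma 3.1 the last factor grows at most exponentially. Thus $y_J(r')$ is negligible as well. □

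### 3.4 The most singular terms

Put
$$\varepsilon=(d-1)^mP_m(k_0)\,z^{1-d},\qquad b=\begin{cases}\mu+1,&m=2,\\0,&m\ge3.\end{cases}$$
Thus $\varepsilon$ is a single nonzero exponential of degree $\kappa$. We make the substitution
$$\tau=1-s+\psi,\qquad\psi=\sum_{0<\nu j\le1}\varphi_j+b\,\varepsilon\log s,\tag{3.6}$$
where the functions $\varphi_j\in\mathcal R_j$ will be chosen below. More precisely, we define
$$v=\sum_{i\ge0}\frac{\psi^i}{i!}\,(\partial_\tau^iw)(1-s)=\sum_{J\ge0}v_J(s).$$
Each degree receives finitely many terms, so $v_J$ is an $\mathcal R_J$-valued holomorphic function in the disc $|s-1|<1$. We have $v_0=s^{-\mu}$. The function $v_J$ does not depend on $\varphi_j$ for $j>J$, and $\varphi_J$ enters it only through the summand $\mu\varphi_Js^{-\mu-1}$.

Let $B=1-b\varepsilon/s$, and expand $B^{-1}$ as a geometric series. By the chain rule, (3.2) becomes
$$B^{-1}\partial v=F(v)+z^{1-d}P(X)v,\tag{3.7}$$
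where the commuting operators $X_1,\dots,X_n$ are
$$X_j=D_j+k_{0j}+\big((d-1)k_{0j}(1-s+\psi)-D_j\psi\big)B^{-1}\partial .$$

We say that a formal sum $G=\sum_JG_J$, with $G_J$ of degree $J$, has *weight* $a$ if $G_J\in\mathcal E_{a+\nu J}$ for all $J$. Its *principal part* is obtained by keeping only the multiple of $s^{-a-\nu J}$ in each $G_J$. The following properties are immediate.

- Under multiplication, weights add and principal parts multiply.
- The operator $\partial$ raises the weight by one and commutes with taking the principal part. Each $D_j$ preserves the weight.
- A sum of weight $a$ also has every weight $a'>a$, with zero principal part.

The sums $B^{\pm1}$ have weight $0$, and $z^{1-d}$ has weight $1-m$. Each of them equals its own principal part. For any choice of the $\varphi_j$, the operator $X_j$ raises the weight by one and acts on principal parts as $(d-1)k_{0j}B^{-1}\partial$.

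Put $a_J=\mu+\nu J$ and $Y=\varepsilon s^{1-m}$.

**Lemma 3.3.** *The $\varphi_j$ can be chosen so that $v_J\in\mathcal E_{a_J}$ for all $J$ and the principal part of $v$ is $V=s^{-\mu}\sum_jc_jY^j$, where $c_j>0$ for $j\ge2$ and*
$$\liminf_{j\to\infty}\frac{c_j}{j^{m-1}c_{j-1}}\ge(m-1)^{m-1}.$$

*Proof.* We prove by induction that $v_J\in\mathcal E_{a_J}$, and that the coefficient of $s^{-a_J}$ is zero when $0<\nu J\le1$. Let $\tilde v=v_0+\dots+v_{J-1}$. Degree $J$ of (3.7) is
$$\mathcal Lv_J:=\partial v_J-(\mu+1)s^{-1}v_J=\tilde T_J,$$
where $\tilde T_J$ is the degree $J$ part of $F(\tilde v)+z^{1-d}P(X)\tilde v-B^{-1}\partial\tilde v$. By the properties above, $\tilde T_J\in\mathcal E_{a_J+1}$. It does not depend on $\varphi_j$ for $j\ge J$.

Suppose that $\nu J\le1$, so that $J\le\kappa/(m-1)$. Then the principal part of $\tilde v$ is $s^{-\mu}$. Hence the multiple of $s^{-a_J-1}$ in $\tilde T_J$ is the degree $J$ part of
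$$\mu(1-B^{-1})s^{-\mu-1}+\varepsilon(B^{-1}\partial)^ms^{-\mu}.$$
This vanishes for $J<\kappa$. If $J=\kappa$, then $m=2$, and it equals $\mu(\mu+1-b)\varepsilon s^{-\mu-2}=0$.

For any polynomial $p$,
$$\mathcal L\big(s^{-a}p(\log s)\big)=s^{-a-1}\big((a-\mu-1)p-p'\big)(\log s).$$
The map $p\mapsto(a-\mu-1)p-p'$ is onto, and $\mathcal Ls^{-a_J}=(\nu J-1)s^{-a_J-1}$. Therefore $\mathcal Lg=\tilde T_J$ has a solution $g\in\mathcal E_{a_J}$ of degree $J$. When $\nu J\le1$, we can take $g$ without an $s^{-a_J}$ term.

The difference $v_J-g$ is $s^{-\mu-1}$ times an element of $\mathcal R_J$. If $\nu J>1$, it belongs to $\mathcal E_{a_J}$. If $\nu J\le1$, we choose $\varphi_J$ to cancel it. This completes the induction.

Taking principal parts in (3.7) gives
$$B^{-1}\partial V=\mu V^d+\varepsilon(B^{-1}\partial)^mV .\tag{3.8}$$
When $\nu J>1$, this equation determines the degree $J$ term of $V$ from the preceding terms. By induction, $V=s^{-\mu}c(Y)$ for a scalar series $c=\sum c_jY^j$. Here $c_0=1$, and $c_1=0$ if $m=2$. For $j\ge1$, the expression $\langle c^d\rangle_j-dc_j$ is a polynomial in $c_1,\dots,c_{j-1}$ with nonnegative coefficients.

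If $m\ge3$, then $B=1$, and (3.8) reads
$$\big((m-1)j-1\big)c_j=\mu\big(\langle c^d\rangle_j-dc_j\big)+\big(\mu+(m-1)(j-1)\big)_m\,c_{j-1}\qquad(j\ge1).$$
Thus every $c_j$ is positive, and the last term alone gives the required lower bound.

If $m=2$, write $B^{-1}\partial V=s^{-\mu-1}\sum p_jY^j$. Then $p_0=\mu$ and $p_j=(j+\mu)c_j+bp_{j-1}$. Equation (3.8) becomes
$$\sum_jp_jY^j=\mu c^d+(1-bY)^{-1}\sum_j(j+b)p_jY^{j+1}.\tag{3.9}$$
Multiplication by $1-bY$ gives
$$(j-1)c_j=\mu\big(\langle c^d\rangle_j-dc_j\big)+b\big(p_{j-1}-\mu\langle c^d\rangle_{j-1}\big)+(j-1)p_{j-1}.$$
Let $j\ge2$, and suppose that $c_0,\dots,c_{j-1}\ge0$. Then $p_0,\dots,p_{j-1}>0$, and (3.9) shows that $p_{j-1}\ge\mu\langle c^d\rangle_{j-1}$. Hence $c_j\ge p_{j-1}>0$. Since $p_{j-1}\ge(j-1)c_{j-1}$, the assertion follows. □

### 3.5 The lower bound

Put $\Lambda_J=(\|\varepsilon\|\nu^{m-1})^{J/\kappa}J!^\nu$. We have $a_{J-\kappa}+m=a_J+1$ and
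$$\|\varepsilon\|\,(a_{J-\kappa})_m\,\Lambda_{J-\kappa}=(1+o(1))\,a_J\Lambda_J .\tag{3.10}$$
Using the norms centred at $\delta\in(0,1]$, define
$$y_J^H=[v_J]_{a_J,H}/\Lambda_J,\qquad 0\le H\le\infty .$$
Then $y_0^H=1$. By (M6) and Lemma 3.3, every $y_J^\infty$ is finite and $y^\infty_{\kappa j}\ge c_j\|\varepsilon\|^j/\Lambda_{\kappa j}$. Since $\Lambda_{\kappa j}/\Lambda_{\kappa(j-1)}\sim\|\varepsilon\|((m-1)j)^{m-1}$, we conclude that
$$\limsup_{J\to\infty}(y_J^\infty)^{1/J}\ge1\quad\text{for every }\delta\in(0,1].\tag{3.11}$$

**Lemma 3.4.** *For every $A>1$ there are $\delta$, $C$ and $J_0$ such that, for all $J\ge J_0$ and $m\le H\le\infty$,*
$$y_J^\infty\le A^\kappa y^\infty_{J-\kappa}+CQ_J(y^\infty)+Cy_J^m,\tag{3.12}$$
$$y^H_{J-\kappa}\le A^\kappa y_J^H+CQ_J(y^H)+Cy^m_{J-\kappa}.\tag{3.13}$$

*Proof.* Multiply (3.7) by $B^3$. This clears all negative powers of $B$, since $B=1$ unless $m=2$. We obtain
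$$B^2\partial v=B^3F(v)+\sum_{|\eta|+i\le m}G_{\eta,i}\,D^\eta\partial^iv .\tag{3.14}$$
By induction on $m'$, the coefficient of $D^\eta\partial^i$ in a product of $m'$ operators $X_j$ has weight $m'-i$. Hence $G_{\eta,i}$ has weight $1-i$. It is a finite sum of components $G_{\eta,i,j}$ of degrees $j\ge\kappa$. The components of degree $\kappa$ are obtained by putting $B=1$ and $\psi=0$. They are polynomials in $s$, and $G_{0,m,\kappa}=\varepsilon(1-s)^m$.

Put $\Delta_J=\partial v_J-\varepsilon\partial^mv_{J-\kappa}$. We claim that, for large $J$,
$$\frac{[\Delta_J]_{a_J+1,H-m}}{a_J\Lambda_J}\le C_3\delta\,y^H_{J-\kappa}+\frac{\mu+1}{a_J}\,y_J^H+C_\delta Q_J(y^H).\tag{3.15}$$
Here $C_3$ is independent of $\delta$, and both $C_3$ and $C_\delta$ are independent of $J$ and $H$. By (3.14), $\Delta_J$ is a sum of terms of five kinds. We estimate each in the norm $[\cdot]_{a_J+1,H-m}$.

1. *The term $\varepsilon((1-s)^m-1)\partial^mv_{J-\kappa}$ and the terms $G_{\eta,i,\kappa}D^\eta\partial^iv_{J-\kappa}$ with $i<m$.* The derivatives contribute at most $CJ^m$. The first term gains a factor $\delta$ by (M5), and the others gain $\delta^{m-i}\le\delta$ by (M1). Multiplication by a fixed polynomial is bounded uniformly in $\delta$, again by (M5). By (3.10), the total is at most $C_3\delta\,a_J\Lambda_Jy^H_{J-\kappa}$.

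2. *The term $(\mu+1)s^{-1}v_J$.* It is bounded by $(\mu+1)\Lambda_Jy_J^H$.

3. *The terms $G_{\eta,i,j}D^\eta\partial^iv_{J-j}$ with $j>\kappa$.* Their number is bounded independently of $J$. The coefficient belongs to $\mathcal E_{1-i+\nu j}$, and $1-i+\nu j>0$. By (M6), (M2) and (M3), each term is at most
$$C_\delta J^m\Lambda_{J-j}y^H_{J-j}\le C_\delta' a_J\Lambda_JS_{J-\kappa}(y^H).$$

4. *The terms coming from $(1-B^2)\partial v$.* There are at most two. Each is the product of $\partial v_{J-j}$, $j\ge1$, with a fixed element of $\mathcal E_{\nu j}$. They are bounded by $C_\delta a_J\Lambda_JS_J(y^H)$.

5. *The remaining terms of $B^3F(v)$.* They have the form $g\,v_{J_1}\cdots v_{J_i}$, with $i\le d$ and all indices less than $J$. Here $g$ belongs to a fixed finite set and has degree $j=J-(J_1+\dots+J_i)$. Either $j=0$, $i=d$ and $g=\mu$, or $j>0$ and $g\in\mathcal E_{(d-i)\mu+\nu j}$. By (M2), (M6) and $y_0^H=1$, their total is at most $C_\delta\Lambda_JS_J(y^H)$.

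This proves (3.15).

Apply (M4) to $v_J$ with $i=1$ and $H=\infty$, and use $\partial v_J=\varepsilon\partial^mv_{J-\kappa}+\Delta_J$. With (M3), (3.10) and (3.15), this gives
$$y_J^\infty\le y_J^m+(1+C_3\delta+o(1))\,y^\infty_{J-\kappa}+o(1)\,y_J^\infty+C_\delta Q_J(y^\infty).$$
Next apply (M4) to $v_{J-\kappa}$ with $i=m$. Use $\varepsilon\partial^mv_{J-\kappa}=\partial v_J-\Delta_J$ and the identity $\|\varepsilon g\|=\|\varepsilon\|\|g\|$. We obtain
$$y^H_{J-\kappa}\le y^m_{J-\kappa}+(1+o(1))\big(y_J^H+C_3\delta\,y^H_{J-\kappa}+C_\delta Q_J(y^H)\big).$$
The quantities $o(1)$ do not depend on $H$. Choose $\delta$ with $1-C_3\delta>A^{-\kappa}$; then also $1+C_3\delta<A^\kappa$. Absorbing the small terms into the left-hand sides gives (3.12) and (3.13). □

*Proof of Theorem 3.1.* The upper bound was proved in Subsection 3.1. Suppose that (3.1) fails. Then $\|U_h\|\le Ch!^q$ for some $q\in(0,m-1)$, so Lemma 3.2 applies. Put $A=\theta^{1/4}$, and fix $\delta$ by Lemma 3.4.

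We first show that $y^H$ is negligible for each finite $H$. For fixed $x$, the value $v_J(s,x)$ is the coefficient of $\zeta^J$ in
$$\sum_{j\le J}\zeta^j\,w_j\Big(1-s+\sum_i\zeta^i\varphi_i(x)+b\zeta^\kappa\varepsilon(x)\log s,\ x\Big).$$
There is $\zeta_0\in(0,1)$ such that the first argument of $w_j$ has modulus at most $1-\delta/4$ whenever $|s-\delta|\le\delta/2$ and $|\zeta|\le\zeta_0$. By Cauchy's estimate and Lemma 3.2, for every $c>0$ and all such $s$,
$$|v_J(s,x)|\le C_c\,\zeta_0^{-J}\sum_{j\le J}c^jj!^\nu\le C_c'(J+1)(c/\zeta_0)^JJ!^\nu .$$
The space $\mathcal R_J$ has at most $C(J+1)^n$ frequencies, so passing to the norm of $W$ costs only a polynomial factor. Cauchy's estimate in $s$ now shows that $y^H$ is negligible.

In particular, $y^m$ is bounded. By (3.12) and Lemma 2.2, there is $K$ such that
$$y_J^H\le y_J^\infty\le KA^{2J}\quad\text{for all }J\text{ and }H .$$
For each finite $H\ge m$, apply Lemma 2.3 to (3.13) with
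$$\rho=A^2,\qquad\rho_1=\rho_2=\rho/\theta=A^{-2}<1/A .$$
The condition $\sup_J y_J^H\rho_2^{-J}<\infty$ holds because $y^H$ is negligible. The last term of (3.13) is $O(\rho_1^J)$ and does not depend on $H$. Hence $y_J^H\le K'A^{-2J}$, with $K'$ independent of $H$. Letting $H\to\infty$ gives $y_J^\infty\le K'A^{-2J}$, which contradicts (3.11). This proves (3.1).

For the pointwise assertion we use Mahler's inequality [9]. If a nonzero polynomial $p$ in $n$ variables has degree at most $L$ in each variable, then the sum of the moduli of its coefficients is at most
$$2^{nL}\exp\int_{\mathbb T^n}\log|p(e^{\mathrm ix_1},\dots,e^{\mathrm ix_n})|\,dx,$$
where $dx$ is normalized Lebesgue measure. The frequencies of $U_h$ have length $O(h)$. Hence, for $U_h\ne0$,
$$\int_{\mathbb T^n}\log\frac{\|U_h\|}{|U_h(x)|}\,dx\le C(h+1),$$
and the integrand is nonnegative. Take a subsequence along which the quotient in (3.1) tends to $m-1$. By Fatou's lemma, along this subsequence,
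$$\liminf\frac{\log\|U_h\|-\log|U_h(x)|}{h\log h}=0\quad\text{for almost every }x .$$
This gives the required upper limit for $|U_h(x)|$. □

## 4 Consequences and discussion

We return to the Swift–Hohenberg equation. The error function used in [12] is
$$E_M=\big|\partial_t\hat u_M+2\partial_x^2\hat u_M-\sigma\partial_x^3\hat u_M+\partial_x^4\hat u_M-\alpha\hat u_M-\beta\hat u_M^2+\gamma\hat u_M^3\big| .$$

**Corollary 4.1.** *Let $(\beta,\gamma)\ne(0,0)$, and let $u_0$ be a nonconstant trigonometric polynomial of period $2l$. Put $d=3$ if $\gamma\ne0$, and $d=2$ otherwise. Then, for almost every $x$ and every $t^*>0$,*
$$\limsup_{M\to\infty}\frac{\log\max_{0\le t\le t^*}|\hat u_M(x,t)|}{M\log M}=3,\qquad\limsup_{M\to\infty}\frac{\log\max_{0\le t\le t^*}E_M(x,t)}{M\log M}=3d .$$

*Proof.* The upper bounds follow from $\|U_h\|\le C^{h+1}h!^3$, because differentiating $\hat u_M$ costs only powers of $M$.

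For $M\ge1$, the coefficient of $t^M$ in $\hat u_M$ is $U_M(x)$, and the coefficient of $t^{dM}$ in the residual is $-f_dU_M(x)^d$. No higher powers of $t$ occur. By Chebyshev's theorem, a monic polynomial of degree $L$ has maximum modulus at least $(t^*/4)^L$ on $[0,t^*]$. The lower bounds now follow from Theorem 3.1. □

The corollary applies to every parameter set in [12]. In each of them, for almost every $x$, the maximal residual over any fixed interval $[0,t^*]$ grows like $M^{(9+o(1))M}$ along a subsequence of truncation orders. This is compatible with the small residuals observed for $M=3,4$, since a divergent Taylor series can have accurate low-order truncations.

The theorem also gives information about exact solutions.

**Corollary 4.2.** *Let $m,d\ge2$, and let $\operatorname{Re}P_m(k)<0$ for all real $k\ne0$. Let $I$ be an open interval, and let $u\in C^\infty(\mathbb T^n\times I)$ solve $u_t=P(D)u+f(u)$. If $u(\cdot,t_0)$ is a trigonometric polynomial for a single $t_0\in I$, then $u$ does not depend on $x$.*

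*Proof.* Analyticity in time is classical (see [3]), and we recall the argument. There is $\vartheta>0$ such that $\operatorname{Re}(tP(k))\le C|t|$ for all $k\in\mathbb Z^n$ and $|\arg t|\le\vartheta$. Thus $e^{tP(D)}$ is a holomorphic semigroup on $W$. For $t_1\in I$, Picard iteration in Duhamel's formula gives a holomorphic $W$-valued solution with initial value $u(\cdot,t_1)$ on
$$t_1+\{0<|t|<T,\ |\arg t|<\vartheta\}.$$
Here $T$ depends only on a bound for $\|u(\cdot,t_1)\|$. By Gronwall's inequality this solution agrees with $u$ at real times in $I$. Hence $u:I\to W$ is real-analytic.

The Taylor coefficients of $u$ at $t_0$ therefore satisfy (2.2) and $\|U_h\|\le C^{h+1}$. By Theorem 3.1, $u(\cdot,t_0)$ is constant. Then every $U_h$ is constant, and the assertion follows by analytic continuation in $t$. □

This applies to (1.1) with $(\beta,\gamma)\ne(0,0)$, and to the Allen–Cahn, Fisher–KPP and standard Swift–Hohenberg equations in any dimension. In particular, none of these equations has a smooth periodic solution that arrives at a nonconstant trigonometric polynomial after a positive time.

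None of the hypotheses of Theorem 3.1 can be dropped if divergence is to follow.

- If $u_0$ is constant, or if $d\le1$, the problem reduces to a finite system of ordinary differential equations, and the series converges near $t=0$.
- If $m\le1$, the series converges near $t=0$ by the Cauchy–Kovalevskaya theorem.
- For the non-elliptic operator $P(D)=D_1^2-D_2^2$ and $u_0=\cos(x_1+x_2)$, every $U_h$ is annihilated by $P(D)$. The series again converges near $t=0$.
- Trigonometric polynomials cannot be replaced by periodic analytic functions. For example, $(2+\cos x)^{-1}$ is a stationary solution of $u_t=u_{xx}+u-6u^2+6u^3$.

An exceptional set of points $x$ is also necessary. If $\sigma=\beta=0$ in (1.1) and $u_0$ is odd, then $U_h(0)=0$ for all $h$.

## 5 Conclusion

For the nonlinear equation (1.1) with nonconstant trigonometric polynomial data, the RDTM series has Gevrey order exactly three, in the sense of (3.1). No choice of parameters, nonzero amplitude or time interval makes it converge. The same holds, with order $m-1$, for all problems covered by Theorem 3.1.

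The lower bounds are upper limits, so they are asserted along a subsequence of truncation orders. They do not address the two-dimensional scheme of [12], which uses the boundary conditions at $x=l$ to modify the truncated coefficients. Nor do they exclude resummation of the series, such as the Borel summation studied for the heat equation in [8].

## References

[1] M. Fasondini, J.R. King, J.A.C. Weideman, *Complex-plane singularity dynamics for blow up in a nonlinear heat equation: analysis and computation.* Nonlinearity 37 (2024), 105005.

[2] U. Frisch, T. Matsumoto, J. Bec, *Singularities of Euler flow? Not out of the blue!* J. Stat. Phys. 113 (2003), 761–781.

[3] D. Henry, *Geometric theory of semilinear parabolic equations.* Lecture Notes in Math. 840, Springer, Berlin, 1981.

[4] Y. Keskin, G. Oturanç, *Reduced differential transform method for partial differential equations.* Int. J. Nonlinear Sci. Numer. Simul. 10 (2009), no. 6, 741–749.

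[5] M.J. Lighthill, *A technique for rendering approximate solutions to physical problems uniformly valid.* Philos. Mag. (7) 40 (1949), 1179–1201.

[6] G. Łysik, *Summability of formal solutions to partial differential equations.* RIMS Kôkyûroku Bessatsu B52 (2014), 237–253.

[7] G. Łysik, S. Michalik, *Formal solutions of semilinear heat equations.* J. Math. Anal. Appl. 341 (2008), 372–385.

[8] D.A. Lutz, M. Miyake, R. Schäfke, *On the Borel summability of divergent solutions of the heat equation.* Nagoya Math. J. 154 (1999), 1–29.

[9] K. Mahler, *On some inequalities for polynomials in several variables.* J. London Math. Soc. 37 (1962), 341–344.

[10] J.-P. Ramis, *Théorèmes d'indices Gevrey pour les équations différentielles ordinaires.* Mem. Amer. Math. Soc. 48 (1984), no. 296.

[11] P. Remy, *Gevrey index theorem for the inhomogeneous n-dimensional heat equation with a power-law nonlinearity and variable coefficients.* Acta Sci. Math. (Szeged) 87 (2021), 163–181; hal-02117418.

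[12] H. Rouhparvar, *Approximate solutions of the Swift-Hohenberg equation with dispersion.* Eurasian Math. J. 14 (2023), no. 1, 71–80.

[13] J. Swift, P.C. Hohenberg, *Hydrodynamic fluctuations at the convective instability.* Phys. Rev. A 15 (1977), 319–328.

[14] J. Weiss, M. Tabor, G. Carnevale, *The Painlevé property for partial differential equations.* J. Math. Phys. 24 (1983), 522–526.
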